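# A Short Proof of the JointCluster Guarantee for Simultaneous Clustering of Multiple Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The JointCluster algorithm of Narayanan, Vetta, Schadt and Zhu clusters several weighted graphs on the same $n$ nodes by recursively removing sparse cuts. Their main theorem concerns the basic algorithm on graphs that admit an $(\{\alpha_i\},\varepsilon)$ simultaneous clustering, where $0<\varepsilon\le 1$. It assumes a subroutine that returns a cut of conductance at most $Kx^\nu$ when the optimum is $x$. The theorem bounds the conductance of the output in every graph. It also bounds the inter-cluster weight in the edgewise minimum of the graphs by $(8K+3)\varepsilon^\nu\log(n/\varepsilon)$ times the total volume of the graphs. We prove this theorem from the definitions, using one chain of inequalities and the standard fact that a set of $n$ nodes can be halved at most $\log n$ times. The algorithm, its thresholds and the conductance bound are unchanged, and the coefficient in the cost bound improves to $\varepsilon/2$. When every $\alpha_i\le1$, the proof does not need the assumption that a good clustering exists.

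## Author Summary

JointCluster searches for groups of genes that are well connected in several networks at once. Its guarantee is stated as a comparison with an unknown good clustering, so one expects a proof to track how the algorithm's cuts meet that clustering. No such tracking is needed. The basic algorithm only accepts cuts that are cheap in one of the networks, and a familiar counting argument adds up their cost directly. The resulting proof is a few lines long and gives a better bound.

## Introduction

Physical interaction data and expression data give different networks on the same genes, and it is natural to look for clusters that all of these networks support. Narayanan, Vetta, Schadt and Zhu [1] formalized this task and introduced JointCluster to solve it. Their main theorem (Theorem 2 of [1]) says that if the networks have a good common clustering, then the basic algorithm returns clusters that are well connected in each network, while losing little of the edge weight shared by all of them. Li, Narayanan and Vetta [2] later studied the complexity of finding a single common cluster under density and connectivity measures.

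The framework of [1] extends that of Kannan, Vempala and Vetta [3] for one graph. The analysis in [3] fixes a good clustering, sorts the algorithm's cuts by how much weight they remove from inside its clusters, and compares them with auxiliary cuts that avoid those clusters. The multiple-graph theorem has a bound of similar shape. Its proof, in Text S1 of [1], labels the cuts by type, establishes a collection of claims about them, and then derives the theorem from these claims.

A more elementary argument is standard in work on expander decompositions of a single graph: charge each sparse cut to its smaller side. Accounts for unweighted graphs appear in Saranurak and Wang [4, Observation 1.1] and in Bansal, Jambulapati and Saranurak [5, footnote 1]. The latter charges each node in proportion to its degree, at most $\log n$ times, and is the closest to the argument used here.

That counting device is not new. The contribution of this paper is the observation that it suffices for the whole of the JointCluster theorem, for any number of graphs and arbitrary non-negative weights, and that it improves the cost bound. The proof uses no lemma from [1] or elsewhere.

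## Results

### The inter-cluster cost can be bounded directly

The cost in the theorem is measured in the *min graph*, which gives each edge its smallest weight among the input graphs. The budget is measured in the *sum graph*, which adds these weights. Every input graph lies between the two. Hence all accepted cuts satisfy one inequality relating the min graph to the sum graph, whichever input graph proposed them.

We charge each cut to the side with fewer nodes. This choice does not depend on the graph or on the weights, and it charges each node at most $\log n$ times. For $\alpha_i\le1$, the acceptance thresholds prescribed in [1] are at most $\varepsilon/(2\log n)$. Multiplying these two quantities gives the coefficient $\varepsilon/2$ (see Methods, Theorem 1). The assumed good clustering is used only in the degenerate case where some $\alpha_i$ exceeds 1.

### The cost bound does not depend on the cut subroutine

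The new coefficient contains none of $K$, $\nu$ and $n$. As an illustration, take the spectral subroutine ($K=\sqrt2$, $\nu=1/2$), the 4,482 genes studied in [1], and $\varepsilon=0.1$. The original coefficient is about 70, and the new one is 0.05.

The same count applies to cuts that are sparse in the mixture graphs used by the scaling heuristic of [1]. There it bounds the min graph cost in terms of the largest threshold used (see Methods, Proposition 2).

## Discussion

The proof needs no preliminary claims, no classification of cuts, no auxiliary cuts and no special treatment of nodes of small weight. The only earlier proof of the theorem known to us is the one in Text S1 of [1]. We were able to consult only the opening of that supplement, and our description of its proof rests on the outline given there.

The argument also clarifies what the guarantee means. For targets $\alpha_i\le1$, it holds on every input, with or without cluster structure. This is possible because the thresholds contain a factor $\varepsilon$. The single-graph theorem of [3], quoted as background in Theorem 1 of [1], has no such factor in its conductance bound, and we do not reprove it. As in [1], the cost bounded here is that of the min graph. We make no claim about the inter-cluster weight in the sum graph.

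## Methods

### Conductance in a single graph

We use the definitions of [1,3], with logarithms to base two. Let $V$ be a set of $n\ge2$ nodes, since for one node there is nothing to prove. A graph on $V$ is given by a symmetric weight function $a:V\times V\to[0,\infty)$. For $S,T\subseteq V$, put

$$a(S,T)=\sum_{u\in S,\,v\in T}a(u,v),\qquad a(S)=a(S,V).$$

We call $a(S)$ the *volume* of $S$. Writing $a(v)$ for $a(\{v\})$, we have $a(S)=\sum_{v\in S}a(v)$.

A *cut* of $C\subseteq V$ is a partition $(S,T)$ of $C$ into two non-empty sets. Its *conductance* is

$$\frac{a(S,T)}{\min(a(S),a(T))},$$

with $0/0$ read as $0$. The numerator never exceeds the denominator, so every cut has conductance at most 1. The conductance of a cluster is the minimum over its cuts, and the conductance of a partition is the minimum over its clusters. A singleton has no cuts and meets every lower bound on conductance.

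The *inter-cluster edges* $X$ of a partition are the unordered pairs of nodes that it separates. Their total weight is written $a(X)$.

### Simultaneous clustering problem

Let $G_i=(V,a_i)$, for $1\le i\le p$, be graphs on $V$. The min graph and the sum graph have weights

$$a_m(u,v)=\min_i a_i(u,v),\qquad a_s(u,v)=\sum_i a_i(u,v).$$

Thus $a_m\le a_i\le a_s$ for every $i$.

Fix targets $\alpha_i\ge0$ and a fraction $0<\varepsilon\le1$. An $(\{\alpha_i\},\varepsilon)$ *simultaneous clustering* is a partition of $V$ that has conductance at least $\alpha_i$ in each $G_i$, and whose inter-cluster edges have weight at most $\frac{\varepsilon}{2}a_s(V)$ in the sum graph.

### JointCluster algorithm and guarantees

The algorithm uses a sparsest cut subroutine with parameters $K>0$ and $0<\nu\le1$. Given a graph and a set of at least two nodes with conductance $x$, the subroutine returns a cut of that set with conductance at most $Kx^\nu$. The thresholds are those of [1]:

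$$\alpha_i^*=\frac{\varepsilon\,\alpha_i}{2\log(n/\varepsilon)}.$$

The basic JointCluster algorithm starts with $C=V$ and proceeds as follows.

1. If $C$ is a singleton, output it. Otherwise, run the subroutine on $C$ in each $G_i$.
2. Call the cut returned for $G_i$ *sparse enough* if its conductance in $G_i$ is at most $\alpha_i^*$.
3. If some returned cut is sparse enough, choose any such cut and recurse on its two sides. If none is, output $C$.

The algorithm stops after at most $n-1$ cuts. The following statement is Theorem 2 of [1], strengthened by the middle term in (b) and by the last sentence.

**Theorem 1.** *Suppose that $G_1,\dots,G_p$ admit an $(\{\alpha_i\},\varepsilon)$ simultaneous clustering, where $0<\varepsilon\le1$. Then the partition returned by the basic JointCluster algorithm has the following properties.*

*(a) Its conductance in each $G_i$ is at least*

$$\left(\frac{\varepsilon\,\alpha_i}{2K\log(n/\varepsilon)}\right)^{1/\nu}.$$

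*(b) Its inter-cluster edges $X$ satisfy*

$$a_m(X)\;\le\;\frac{\varepsilon}{2}\,a_s(V)\;\le\;(8K+3)\,\varepsilon^\nu\log\frac n\varepsilon\;a_s(V).$$

*If every $\alpha_i\le1$, both properties hold even when no such simultaneous clustering exists.*

### Algorithm analysis

**Proof of (a).** Consider an output cluster that is not a singleton, and let $x$ be its conductance in $G_i$. The cut returned for $G_i$ was not sparse enough, so $\alpha_i^*<Kx^\nu$. Hence $x>(\alpha_i^*/K)^{1/\nu}$, which is the stated bound.

**Proof of (b).** The second inequality holds because $\varepsilon\le\varepsilon^\nu$ and $\log(n/\varepsilon)\ge1$.

For the first, suppose that every $\alpha_i\le1$, so that $\alpha_i^*\le\varepsilon/(2\log n)$. Write each cut made by the algorithm as $(S,T)$ with $|S|\le|T|$. The cut was sparse enough in some $G_i$, so

$$a_m(S,T)\;\le\;a_i(S,T)\;\le\;\alpha_i^*\,a_i(S)\;\le\;\frac{\varepsilon}{2\log n}\,a_s(S).\tag{1}$$

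Each time a node falls on the side $S$, the current set containing it loses at least half of its nodes. This happens to each node at most $\log n$ times. Summing over the cuts made therefore gives

$$\sum_{(S,T)}a_s(S)\;\le\;\sum_{v\in V}a_s(v)\log n\;=\;a_s(V)\log n.\tag{2}$$

Every pair in $X$ is separated by exactly one of these cuts. By (1) and (2),

$$a_m(X)=\sum_{(S,T)}a_m(S,T)\le\frac{\varepsilon}{2}\,a_s(V).$$

Finally, suppose that some $\alpha_i>1$. No cut has conductance above 1, so the assumed simultaneous clustering consists of singletons. Its inter-cluster edges then include $X$, and so $a_m(X)\le a_s(X)\le\frac{\varepsilon}{2}a_s(V)$. ∎

### Cuts made by the scaling heuristic

This subsection is not needed for Theorem 1. The implementation in [1] learns its thresholds from the data and measures volumes inside the current node set. It also takes its cuts from mixture graphs with weights $a_i+2^{-k}\sum_{j\ne i}a_j$, where $0\le k\le\infty$. The cost argument tolerates all three changes.

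**Proposition 2.** *Let $\theta\ge0$, and let $V$ be partitioned by recursive cuts. Suppose that each cut $(S,T)$ of a current set $W$ satisfies*

$$b(S,T)\le\theta\min\bigl(b(S,W),\,b(T,W)\bigr)$$

*for some weight function $b$ with $a_m\le b\le a_s$, which may vary from cut to cut. Then the inter-cluster edges satisfy $a_m(X)\le\theta\,a_s(V)\log n$.*

**Proof.** Take $|S|\le|T|$. Then $a_m(S,T)\le b(S,T)\le\theta\,b(S,W)\le\theta\,a_s(S)$. Sum over the cuts and apply (2), which holds for any recursive partition. ∎

Every mixture graph lies between $a_m$ and $a_s$. Proposition 2 therefore applies to the scaling heuristic, with $\theta$ equal to the largest learnt threshold, provided that its cut improvement step does not raise a cut's conductance in the mixture graph that supplied the cut.
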